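# Maximal Admissible Noise for Derivative-Free Smooth Convex Optimization on Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much adversarial error in the objective values can be tolerated when a smooth convex function is minimized over a convex set and can be evaluated only on this set. Let $d$ be the dimension, $D$ the diameter of the set, $L$ the Lipschitz constant of the gradient, and $K=LD^2/\varepsilon$. We construct a randomized method which, for every convex set and every norm, finds an $\varepsilon$-solution from polynomially many values with error of order $\varepsilon/\max\{\sqrt d,\,d^{3/4}\sqrt K\}$. We prove that the larger of this level and the known level $\varepsilon/d$ is optimal in the worst case, up to a logarithmic factor. The exponent $3/4$ is caused by the feasibility of the queries. We also extend the result to strongly convex functions and find the maximal noise level on products of simplices.

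## Introduction

In this paper, we study minimization of a smooth convex function whose values are available with an error of at most $\Delta$. The error may be adversarial, so repeated queries do not reduce it. The largest $\Delta$ for which accuracy $\varepsilon$ can be reached with polynomially many queries is called the maximal admissible noise.

Dvurechensky, Gasnikov, Tyurin and Zholobov [1] gave sufficient noise levels for a family of accelerated derivative-free methods, including methods on products of simplices. Their constrained methods evaluate the objective in a vicinity of the feasible set, as methods based on random smoothing usually do. This is impossible when infeasible points have no meaning, for example when the variables are probabilities. We therefore ask the following question. *How much noise can be tolerated on an arbitrary convex set if all the queries must be feasible?*

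We show that, up to a logarithmic factor, the worst-case answer is $\varepsilon/\Lambda(d,K)$, where

$$
\Lambda(d,K)=\min\Big\{d,\ \max\big\{d^{1/2},\ d^{3/4}K^{1/2}\big\}\Big\}. \tag{1}
$$

For $d^{-1/2}\le K\le d^{1/2}$, this is $\varepsilon^{3/2}/(d^{3/4}\sqrt L\,D)$.

### Related Work

Accelerated derivative-free methods originate in [2], and their behavior under bounded noise was analyzed in [1, 3]. For general convex sets, simulated annealing tolerates noise of order $\varepsilon/d$ without using smoothness [4]. Lower bounds for erroneous oracles were obtained in [5].

For $1$-Lipschitz functions on well-rounded bodies of unit size, Risteski and Li [6] found the threshold $\max\{\varepsilon^2/\sqrt d,\varepsilon/d\}$ up to logarithms, and left arbitrary bodies open. The recent papers [7, 8] study admissible noise for highly smooth functions and for a fixed query budget, allowing queries outside the ball that contains the solution.

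For linear objectives on general sets, the error is amplified by a factor of about $\sqrt d$. The lower bound uses nearly orthogonal vectors [9], and the upper bound [10] uses the optimal designs of Kiefer and Wolfowitz [11]; see also the log-determinant barrier in [12]. Thus, for $K$ of order one, the known results place the amplification factor between $\sqrt d$ and $d$.

### Our Approach and Contributions

A finite difference with step $\tau$ has a curvature error proportional to $\tau$ and a noise error proportional to $1/\tau$. We evaluate the objective at the average of $N$ independent points drawn from an optimal design. This point is feasible. Its curvature error corresponds to the step $1/N$, whereas its noise error corresponds to the much longer step $1/\sqrt N$. The averaging is that of Maurey's empirical method [13], and we analyze it with an exchangeable pair, as in Stein's method [14].

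For the lower bound, we take a random polytope of Gluskin's type [15] and hide the solution at a vertex, as in [9]. The new step is to use the curvature of the objective to cancel its linear part almost entirely, except at points that involve the hidden vertex.

Our contributions are the following.

- We give a method that tolerates noise of order $\varepsilon/\max\{\sqrt d,d^{3/4}\sqrt K\}$ on every convex set (Theorem 1 and Corollary 1).
- We prove that (1) is optimal up to a logarithmic factor for all randomized methods (Theorem 2).
- For strongly convex functions with condition number $\varkappa$, we show that the worst-case amplification factor is $\min\{d,d^{3/4}\sqrt\varkappa\}$, again up to a logarithm (Theorem 3).
- We show that the threshold of [6] does not extend to arbitrary bodies (Corollary 2).
- We find the maximal noise on products of equal simplices, the entropy setting of [1] (Theorem 4).

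We count only oracle calls. We do not optimize their polynomial number, which is much larger than in [1], and the auxiliary problem of our method may be computationally hard for a general set.

Section 1 states the problem. Sections 2 and 3 contain the method and the lower bound. Section 4 treats strongly convex functions, and Section 5 gives the applications.

## 1 Preliminaries

### 1.1 Notation

Let $Q=Q_1\times\dots\times Q_n$, where $Q_i\subset\mathbb R^{d_i}$ are compact convex sets with nonempty interior, and let $d=\sum_i d_i$. A simplex is considered in its affine hull. An arbitrary convex set corresponds to $n=1$.

We write $x^{(i)}$ for the $i$-th block of $x$, $U_i$ for the embedding of this block into $\mathbb R^d$, and $\nabla_i f$ for the block gradient. For a positive definite matrix $M$, we put $\|x\|_M=\langle Mx,x\rangle^{1/2}$.

Let $P_i$ be the set of vertices of $Q_i$ if $Q_i$ is a simplex, and let $P_i=Q_i$ otherwise. A *design* $z=(z_1,\dots,z_n)$ consists of finitely supported probability measures $z_i$ on $P_i$. We denote by $c(z)\in Q$ the vector of their means and by $M(z)$ the block-diagonal matrix of their covariances. Every point of $Q$ is the mean of some design. Mixtures of designs are taken blockwise.

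### 1.2 Problem Statement and Assumptions

We consider the problem

$$
f_*=\min_{x\in Q}f(x),
$$

where $f$ is convex and differentiable on $Q$. We denote a minimizer by $x_*$. A point $x\in Q$ is an *$\varepsilon$-solution* if $f(x)\le f_*+\varepsilon$.

**Assumption 1 (Feasible inexact oracle).** At a point $x\in Q$, the oracle returns $\tilde f(x)$, where $|\tilde f(x)-f(x)|\le\Delta$. Points outside $Q$ cannot be queried.

**Assumption 2 (Smoothness).** If $u,v\in Q_i$, $\tau\in[0,1]$, and both $x$ and $x+\tau U_i(u-v)$ lie in $Q$, then

$$
f(x+\tau U_i(u-v))\le f(x)+\tau\langle\nabla_i f(x),u-v\rangle+\tfrac12C_i\tau^2 .
$$

This affine-invariant condition is a version of the curvature condition in [16]. It holds with $C_i=L_iD_i^2$ if, in some norm, $\nabla_i f$ is $L_i$-Lipschitz in its block and $Q_i$ has diameter $D_i$. We put

$$
K=\frac1\varepsilon\Big(\sum_i C_i^2\Big)^{1/2}.
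$$

**Assumption 3 (Bounded range).** We know a number $G\ge\max\{\varepsilon,\Delta\}$ such that $f\le f_*+G$ on $Q$.

Methods may be adaptive and randomized, and they know $Q$ and all the constants. A method is *polynomial* if its number of oracle calls is polynomial in $d$, $K$ and $G/\varepsilon$. We use one known algorithmic result.

**Proposition 1 ([4]).** *There are an absolute constant $a>0$ and a polynomial method which finds an $\varepsilon$-solution with probability at least $2/3$ whenever $\Delta\le a\varepsilon/d$.*

In [4], the set is well rounded and the function is Lipschitz. Both conditions hold here after an affine change of variables, which costs no oracle calls. Indeed, Assumptions 2 and 3 imply that each linear form $\nabla f(x)$ varies on $Q$ by at most $\sum_i(2G+C_i/2)$.

## 2 Averaged Design Method

Let $z$ be a design with mean $c$ and nonsingular covariance $M$, and let $N\ge1$ be an integer. Draw independent points $V_{ij}\sim z_i$ for $i\le n$, $j\le N$, and define

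$$
X^{(i)}=\frac1N\sum_{j=1}^N V_{ij},\qquad
\widetilde\nabla f(z)=N\big(\tilde f(X)-\tilde f(c)\big)M^{-1}(X-c). \tag{2}
$$

Both $X$ and $c$ belong to $Q$.

> **Algorithm 1. Averaged Design Method**
>
> **Input:** an integer $N\ge1$, a margin $\gamma\in(0,G]$, a failure probability $\beta\in(0,1)$.
>
> Set $S_0=Q$, $R=1+\lfloor16Nd(G/\gamma)^2\ln(G/\gamma)\rfloor$, and $B=\lceil9RNd^2G^2/(\beta\gamma^2)\rceil$.
>
> For $k=0,\dots,R-1$:
>
> 1. Find a design $z_k$ maximizing $\det M(z)$ subject to $c(z)\in S_k$. If $S_k$ is empty or the maximum is zero, leave the loop. Put $c_k=c(z_k)$ and $M_k=M(z_k)$.
> 2. Let $g_k$ be the average of $B$ independent copies of $\widetilde\nabla f(z_k)$.
> 3. Set $S_{k+1}=\{u\in S_k:\langle g_k,u-c_k\rangle\le-\gamma\}$.
>
> **Output:** the point $\hat x$ among the $c_k$ with the smallest value of $\tilde f$.

The maximum in step 1 is attained because the attainable first and second moments form a compact set.

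**Lemma 1.** *Let $z$ maximize $\det M(z)$ among the designs with mean in a convex set $S\subseteq Q$. Suppose that $M=M(z)$ is nonsingular, and put $c=c(z)$. Then every design $z'$ with $c'=c(z')\in S$ satisfies*

$$
\|c'-c\|_{M^{-1}}^2\le d,\qquad
\ln\det M(z')\le\ln\det M-\|c'-c\|_{M^{-1}}^2 .
$$

*Proof.* Put $M'=M(z')$ and $h=c'-c$. The $i$-th covariance block of $(1-\tau)z+\tau z'$ is

$$
(1-\tau)M^{(i)}+\tau M'^{(i)}+\tau(1-\tau)h^{(i)}(h^{(i)})^T .
$$

The mean of this design lies in $S$. Hence the derivative of its log-determinant at $\tau=0$ is nonpositive, that is,

$$
\operatorname{tr}(M^{-1}M')-d+\|h\|_{M^{-1}}^2\le0 .
$$

The first claim follows because the trace is nonnegative. The second follows from $\ln\det(M^{-1}M')\le\operatorname{tr}(M^{-1}M')-d$. ∎

We define the error level of the estimator (2) by

$$
\delta=\frac{\sqrt d}{N}\Big(\sum_iC_i^2\Big)^{1/2}+\Delta\sqrt{Nd}. \tag{3}
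$$

If all $Q_i$ are simplices, one may use instead

$$
\delta=\frac1{2N}\sum_iC_i+\Delta\min\{\sqrt{Nd},\,2nN\}. \tag{4}
$$

**Lemma 2.** *For every $u\in Q$ with $\|u-c\|_{M^{-1}}^2\le d$,*

$$
\langle\mathbb E\widetilde\nabla f(z),u-c\rangle\le f(u)-f(c)+\delta. \tag{5}
$$

*Moreover, $\|\mathbb E\widetilde\nabla f(z)\|_M\le3G\sqrt N$ and $\mathbb E\|\widetilde\nabla f(z)\|_M^2\le9G^2Nd$.*

*Proof.* Define

$$
k_i(v)=\big\langle (M^{(i)})^{-1}(u^{(i)}-c^{(i)}),\,v-c^{(i)}\big\rangle,\qquad
s=\sum_{i,j}k_i(V_{ij}).
$$

For $V\sim z_i$, we have

$$
\mathbb Ek_i(V)=0,\qquad \mathbb E\big[(1+k_i(V))V\big]=u^{(i)}. \tag{6}
$$

The numbers $\rho_i^2=\mathbb Ek_i(V)^2$ satisfy $\sum_i\rho_i^2=\|u-c\|^2_{M^{-1}}\le d$. Thus $\mathbb Es=0$ and $\mathbb Es^2\le Nd$. The left-hand side of (5) equals

$$
\mathbb E[\tilde f(X)s]\le\mathbb E[f(X)s]+\Delta\,\mathbb E|s|,\qquad\text{where }\ \mathbb E|s|\le\sqrt{Nd}. \tag{7}
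$$

Fix $i$. Let $V'\sim z_i$ be independent of all $V_{ij}$, and put $X'=X+U_i(V'-V_{i1})/N\in Q$. The pairs $(X',V')$ and $(X,V_{i1})$ have the same distribution, and $V'$ is independent of $X$. Therefore

$$
\mathbb E[f(X)k_i(V_{i1})]=\mathbb E\big[(f(X')-f(X))(1+k_i(V'))\big].
$$

By convexity and Assumption 2,

$$
N(f(X')-f(X))=\langle\nabla_if(X),V'-V_{i1}\rangle+r,\qquad 0\le r\le \frac{C_i}{2N}.
$$

By symmetry in $j$, $\mathbb E\langle\nabla_if(X),V_{i1}\rangle=\mathbb E\langle\nabla_if(X),X^{(i)}\rangle$. Together with (6), this gives

$$
N\,\mathbb E[f(X)k_i(V_{i1})]\le\mathbb E\langle\nabla_if(X),u^{(i)}-X^{(i)}\rangle+\frac{C_i}{2N}\,\mathbb E(1+k_i(V'))_+ .
$$

We sum over $i$. Convexity and Jensen's inequality yield

$$
\mathbb E\langle\nabla f(X),u-X\rangle\le f(u)-\mathbb Ef(X)\le f(u)-f(c),
$$

and hence

$$
\mathbb E[f(X)s]\le f(u)-f(c)+\frac1{2N}\sum_iC_i\,\mathbb E(1+k_i(V_{i1}))_+ . \tag{8}
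$$

In general, $\mathbb E(1+k_i)_+\le1+\rho_i$, and $\sum_iC_i(1+\rho_i)\le2\sqrt d\,(\sum_iC_i^2)^{1/2}$ because $n\le d$. So (7) and (8) prove (5) with (3).

Suppose that $Q_i$ is a simplex. By (6), the signed measure $(1+k_i)z_i$ on its vertices has total mass one and barycenter $u^{(i)}$. Its weights are therefore the barycentric coordinates of $u^{(i)}$, which are nonnegative. Hence $\mathbb E(1+k_i)_+=1$ and $\mathbb E|k_i|\le2$. If this holds for all $i$, then $\mathbb E|s|\le2nN$, and we obtain (5) with (4).

Finally, $|\tilde f(X)-\tilde f(c)|\le3G$, and the vector $NM^{-1/2}(X-c)$ has mean zero and covariance $NI$. This gives the second-moment bound. The bound on the mean follows from the Cauchy–Schwarz inequality applied in each direction. ∎

**Theorem 1.** *Let Assumptions 1–3 hold. Algorithm 1 makes at most $R(B+1)$ oracle calls and, with probability at least $1-\beta$,*

$$
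f(\hat x)-f_*\le\delta+2\Delta+3\gamma .
$$

*Proof.* By Lemma 2, Chebyshev's inequality and the choice of $B$, with probability at least $1-\beta$ every $g_k$ is within $\gamma/\sqrt d$ of its conditional mean in the norm $\|\cdot\|_{M_k}$. On this event, Lemmas 1 and 2 give

$$
\|g_k\|_{M_k}\le4G\sqrt N,\qquad
\langle g_k,u-c_k\rangle\le f(u)-f(c_k)+\delta+\gamma\quad\text{for all }u\in S_k. \tag{9}
$$

Suppose that $f(c_k)>f_*+\delta+3\gamma$ for all generated points. Take a design $z_*$ with mean $x_*$, and put

$$
t=\gamma/G,\qquad z^\circ=(1-t)z_*+tz_0,\qquad u=c(z^\circ).
$$

Then $f(u)\le f_*+\gamma$ and $M(z^\circ)\succeq tM_0$.

By (9) and induction, $u$ belongs to every $S_k$. So the loop does not stop early, step 1 also defines a design $z_R$, and

$$
\ln\det M_R\ge\ln\det M_0-d\ln(G/\gamma).
$$

On the other hand, $c_{k+1}\in S_{k+1}$ implies $\gamma\le\|g_k\|_{M_k}\|c_{k+1}-c_k\|_{M_k^{-1}}$. By Lemma 1 and (9),

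$$
\ln\det M_{k+1}\le\ln\det M_k-\frac{\gamma^2}{16NG^2}.
$$

These two inequalities contradict the choice of $R$. Hence $f(c_k)\le f_*+\delta+3\gamma$ for some $k$. Selecting the output by $\tilde f$ loses at most $2\Delta$. ∎

**Corollary 1.** *If*

$$
\Delta\le\frac{\varepsilon}{10\max\{\sqrt d,\ d^{3/4}\sqrt K\}},
$$

*then Algorithm 1 with $N=1+\lfloor8K\sqrt d\rfloor$ and $\gamma=\varepsilon/8$ finds an $\varepsilon$-solution with probability at least $1-\beta$. The number of calls is polynomial in $d$, $K$, $G/\varepsilon$ and $1/\beta$.*

*Proof.* The first term in (3) is at most $\varepsilon/8$. Since $\sqrt{Nd}\le3\max\{\sqrt d,d^{3/4}\sqrt K\}$, we have $\Delta\sqrt{Nd}+2\Delta\le\varepsilon/2$. ∎

**Remark 1.** By Corollary 1 and Proposition 1, noise of order $\varepsilon/\Lambda(d,K)$ is admissible on every convex set.

## 3 Lower Bound for Arbitrary Convex Sets

In this section, $n=1$ and $\|\cdot\|$ is the Euclidean norm. We begin with a standard argument, see [5, 6].

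**Lemma 3.** *Let $f_\xi$ be a random function from a finite family, and let $\bar f:Q\to\mathbb R$ be fixed. Suppose that, for each $x\in Q$, with probability at least $1-\pi$,*

$$
|f_\xi(x)-\bar f(x)|\le\Delta\quad\text{and}\quad f_\xi(x)>\min_Qf_\xi+\varepsilon. \tag{10}
$$

*Then, for every method with $T$ calls, there are a function in the family and an oracle satisfying Assumption 1 for which the method finds an $\varepsilon$-solution with probability at most $(T+1)\pi$.*

*Proof.* Let the oracle return $\bar f(x)$ if this value is within $\Delta$ of $f_\xi(x)$, and $f_\xi(x)$ otherwise. Fix the random choices of the method and run it with the answers $\bar f$. Its $T$ queries and its output do not depend on $\xi$. If (10) holds at these $T+1$ points, then the actual run is the same and fails. It remains to take a union bound and to average over the random choices. ∎

Fix an integer $m$ with $d^4\le m\le e^{d/900}$, where $d\ge2$, and put

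$$
\eta=5\sqrt{\frac{\ln m}{d}}\le\frac16 .
$$

Let $36\eta\le\alpha\le1/\eta$, and put $b=\alpha\eta\le1$ and $\omega=3b^{3/2}$.

For a finite set $W$ of unit vectors, let $Q_W=\operatorname{conv}(W\cup -W)$. Let $\mathcal G_W$ be the set of unit vectors $v$ such that $|\langle v,u\rangle|\le\eta$ for all $u\in W$. For $v\in\mathcal G_W$, define

$$
h_{W,v}(x)=\max\Big\{\langle w,x\rangle-\tfrac12\|w+\alpha v\|^2:\ \|w\|\le2\alpha,\ \ \langle w,v\rangle\le-\tfrac\alpha2,\ \ |\langle w,u\rangle|\le b\ \ \forall u\in W\Big\}.
$$

The point $w=-\alpha v$ is feasible. As the conjugate of a $1$-strongly convex function supported in the ball of radius $2\alpha$, the function $h_{W,v}$ is convex and $2\alpha$-Lipschitz on $\mathbb R^d$, and its gradient is $1$-Lipschitz.

**Lemma 4.** *Let $v,v'\in\mathcal G_W$.*

1. *$h_{W,v}(v)\le-\alpha/2$, and $h_{W,v}(x)\ge-b$ for all $x\in Q_W$.*
2. *If $x\in Q_W$ and $\|v-v'\|\le\eta$, then $|h_{W,v}(x)-h_{W,v'}(x)|\le\omega$.*
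3. *For each $x\in\mathbb R^d$, there is $W'\subseteq W$ such that $|W'|\le d$ and $h_{W',v}(x)=h_{W,v}(x)$.*

*Proof.* 1. The first bound follows from the constraint on $\langle w,v\rangle$. For the second, take $w=-\alpha v$.

2. Let $w$ be the maximizer for $v$. Since $\langle w,x\rangle\le b$ and the maximum is at least $-b$, we have $\|w+\alpha v\|\le2\sqrt b$. Hence

$$
\|w+\alpha v'\|\le2\sqrt b+b\le3\sqrt b\le\alpha/2 .
$$

Thus $\langle w,v'\rangle\le-\alpha/2$, so $w$ is also feasible for $v'$. This gives

$$
h_{W,v'}(x)\ge h_{W,v}(x)-2b^{3/2}-b^2/2\ge h_{W,v}(x)-\omega .
$$

The opposite inequality is symmetric.

3. Consider the convex set of those $w$ which satisfy the first two constraints and have objective value greater than $h_{W,v}(x)$. This set and the slabs $\{|\langle w,u\rangle|\le b\}$ have no common point. By Helly's theorem, at most $d+1$ of these sets already have no common point. All the slabs contain zero, so this subfamily consists of the first set and at most $d$ slabs. These slabs define $W'$. ∎

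Since a method knows the feasible set, the next statement has to hold for all its points simultaneously.

**Lemma 5.** *There are unit vectors $v_1,\dots,v_m$ spanning $\mathbb R^d$, with $|\langle v_i,v_j\rangle|\le\eta$ for $i\ne j$, which have the following property. Put*

$$
Q=\operatorname{conv}\{\pm v_j\},\qquad h_j=h_{\{v_i:\,i\ne j\},\,v_j},
$$

*and let $\bar h(x)$ be a median of $h_1(x),\dots,h_m(x)$. Then, for every $x\in Q$, at most $18d^3$ indices $j$ satisfy $|h_j(x)-\bar h(x)|>4\omega$.*

*Proof.* Let $\sigma$ be the uniform probability measure on the unit sphere. We use two standard estimates [17, 18]. For a unit vector $u$,

$$
\sigma\{v:|\langle v,u\rangle|>\eta\}\le2e^{-d\eta^2/2}\le2m^{-12}.
$$

For subsets $A,A'$ of the sphere at distance at least $\eta$,

$$
\sigma(A)\sigma(A')\le e^{-d\eta^2/4}\le m^{-6}.
$$

*Step 1: a fixed point.* Fix $W$ with $|W|\le m$ and $x\in Q_W$. Then $\sigma(\mathcal G_W)\ge2/3$. Let $\mu$ be a median of $v\mapsto h_{W,v}(x)$ on $\mathcal G_W$. The subsets of $\mathcal G_W$ where this function is at most $\mu$ and at least $\mu$ each have measure at least $1/3$. By part 2 of Lemma 4, each of the sets

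$$
\{v\in\mathcal G_W:h_{W,v}(x)>\mu+\omega\},\qquad\{v\in\mathcal G_W:h_{W,v}(x)<\mu-\omega\} \tag{11}
$$

has measure at most $3m^{-6}$.

*Step 2: all points.* Draw $v_1,\dots,v_m$ independently from $\sigma$. For disjoint index sets $J_1,J_2$ of size $d$, put $W=\{v_j:j\notin J_1\cup J_2\}$. Call the pair $(J_1,J_2)$ *separated* if $v_j\in\mathcal G_W$ for all $j\in J_1\cup J_2$ and, for some $x\in Q_W$,

$$
\min_{j\in J_1}h_{W,v_j}(x)>\max_{j\in J_2}h_{W,v_j}(x)+4\omega .
$$

Condition on $W$, and take an $\eta^2$-net of $Q_W$ with at most $(3/\eta^2)^d\le m^d$ points. Moving $x$ to the net changes each value by at most $2\alpha\eta^2\le\omega$. So a separated pair has a gap larger than $2\omega$ at some net point.

At that point, either all the vectors indexed by $J_1$ lie in the first set in (11), or all the vectors indexed by $J_2$ lie in the second. The conditional probability of separation is therefore at most $2m^d(3m^{-6})^d$.

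There are at most $m^{2d}$ pairs, so a separated pair exists with probability at most $2(3/m^3)^d$. Some inner product $|\langle v_i,v_j\rangle|$ exceeds $\eta$ with probability at most $m^{-10}$. We fix a spanning realization for which neither event occurs.

*Step 3: decoupling.* Suppose that the conclusion fails at $x\in Q$. Since $m/2\ge9d^3$, there are disjoint index sets $I_1,I_2$, each of size at least $9d^3$, such that

$$
h_i(x)>h_j(x)+4\omega\qquad\text{for all } i\in I_1,\ j\in I_2 .
$$

By Carathéodory's theorem, $x\in\operatorname{conv}\{\pm v_i:i\in A_0\}$ for some index set $A_0$ with $|A_0|\le d+1$. For each $j$, let $A_j\not\ni j$ be the set of at most $d$ indices given by part 3 of Lemma 4 for $h_j(x)$.

Choose $d$-element subsets $J_1\subset I_1$ and $J_2\subset I_2$ independently and uniformly, and put $J=J_1\cup J_2$. The probability that $J$ meets $A_0$, or meets $A_j$ for some $j\in J$, is at most

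$$
\frac{2d(d+1)+4d^3}{9d^3-1}<1 .
$$

Take $J$ for which this does not happen, and put $W=\{v_i:i\notin J\}$. Then $x\in Q_W$. For $j\in J$, we have

$$
\{v_i:i\in A_j\}\subseteq W\subseteq\{v_i:i\ne j\},
$$

and hence $h_{W,v_j}(x)=h_j(x)$. So $(J_1,J_2)$ is separated, which is a contradiction. ∎

**Theorem 2.** *Let $d\ge2$, $d^4\le m\le e^{d/900}$ and $d_m=d/(25\ln m)$. Let $L,\varepsilon>0$, $K=4L/\varepsilon$, and*

$$
\Delta\ge\frac{1152\,\varepsilon}{\Lambda(d_m,K)} .
$$

*Then there is a centrally symmetric polytope $Q\subset\mathbb R^d$ of Euclidean diameter $2$ with the following property. For every randomized method with $T$ calls, there are*

- *a convex $16\varepsilon$-Lipschitz function on $\mathbb R^d$ with $L$-Lipschitz gradient, and*
- *an oracle for this function satisfying Assumption 1,*

*for which the method finds an $\varepsilon$-solution with probability at most $19d^3(T+1)/m$.*

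*Proof.* Since $d_m=\eta^{-2}$, the assumption gives

$$
\Delta\ge576\,\varepsilon\max\Big\{\eta^2,\ \min\big\{\eta,\ \eta^{3/2}\sqrt{\varepsilon/L}\big\}\Big\}. \tag{12}
$$

1. Suppose that $L\ge8\varepsilon\eta$. Put

$$
\lambda=\min\Big\{L,\frac{2\varepsilon}{9\eta}\Big\},\qquad \alpha=\frac{8\varepsilon}{\lambda}.
$$

Then $36\eta\le\alpha\le1/\eta$. Take $Q$ from Lemma 5, and put $f_j=\lambda h_j$ and $\bar f=\lambda\bar h$. The functions $f_j$ have the required Lipschitz constants. By (12),

$$
4\lambda\omega=\frac{12(8\varepsilon\eta)^{3/2}}{\sqrt\lambda}\le\max\Big\{272\,\varepsilon\eta^{3/2}\sqrt{\varepsilon/L},\ 576\,\varepsilon\eta^2\Big\}\le\Delta .
$$

Fix $x\in Q$. For all but at most $d+1$ indices $j$, the point $x$ lies in $\operatorname{conv}\{\pm v_i:i\ne j\}$. For such $j$, part 1 of Lemma 4 gives

$$
f_j(x)-f_j(v_j)\ge4\varepsilon-8\varepsilon\eta>\varepsilon .
$$

By Lemma 5, condition (10) fails for at most $18d^3+d+1\le19d^3$ indices. We apply Lemma 3 with $j$ uniformly distributed.

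2. Suppose that $L<8\varepsilon\eta$. Then (12) gives $\Delta\ge2\varepsilon\eta$. Take any polytope from Lemma 5, and put $f_j(x)=-2\varepsilon\langle v_j,x\rangle$ and $\bar f=0$. For each $x\in Q$ and all but at most $d+1$ indices $j$, we have $|f_j(x)|\le2\varepsilon\eta$, while $f_j(v_j)=-2\varepsilon$. Lemma 3 applies again. ∎

**Remark 2.** We have $\Lambda(d_m,K)\ge\Lambda(d,K)/(25\ln m)$. Let $d$ be large and $\Delta=\Gamma\varepsilon/\Lambda(d,K)$, where $\Gamma$ exceeds a sufficiently large multiple of $\ln d$. Then every method with success probability $2/3$ needs $\exp(\Omega(\min\{\Gamma,d\}))$ calls on some polytope. The hard functions have range at most $32\varepsilon$. Hence, for polynomially bounded $K$, the level in Remark 1 is optimal up to a factor $O(\ln d)$.

## 4 Extension for Strongly Convex Functions

Let $n=1$. We add the following assumption and use restarts.

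**Assumption 4 (Strong convexity).** In some norm, $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\varkappa=L/\mu$.

**Theorem 3.**

1. *Under Assumptions 1, 3 and 4, an $\varepsilon$-solution can be found with probability at least $2/3$ whenever $\Delta\le\varepsilon/(40d^{3/4}\sqrt\varkappa)$. The number of calls is polynomial in $d$, $\varkappa$ and $G/\varepsilon$.*
2. *Let $\varkappa\ge2$, let $d$ and $m$ be as in Theorem 2, and let $\Delta\ge2304\,\varepsilon/\Lambda(d_m,\varkappa)$. Then, on some polytope, the worst-case success probability of every method with $T$ calls is at most $19d^3(T+1)/m$. This holds already for the Euclidean norm.*

*Proof.* 1. Suppose that $f(x)-f_*\le2\varepsilon'$ with $\varepsilon'\ge\varepsilon$. By strong convexity, $x_*$ belongs to

$$
Q'=\big\{u\in Q:\|u-x\|\le2\sqrt{\varepsilon'/\mu}\big\}.
$$

On $Q'$, Assumption 2 holds with $C_1=16\varkappa\varepsilon'$. So Corollary 1, applied with $K=16\varkappa$, gives an $\varepsilon'$-solution. Starting from any point of $Q$, we need $\lceil\log_2(G/\varepsilon)\rceil$ such stages. We divide the failure probability $1/3$ equally among them.

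2. Put $r=\sqrt{\varepsilon/\mu}$. Apply Theorem 2 with accuracy $2\varepsilon$ and smoothness constant $(L-\mu)r^2$, so that $K=2(\varkappa-1)\ge\varkappa$. On the set $rQ$, consider the functions

$$
f_j(x/r)+\frac\mu2\|x\|^2 .
$$

They satisfy Assumption 4. The added term is known and lies in $[0,\varepsilon/2]$. Hence an $\varepsilon$-solution of the new problem gives a $2\varepsilon$-solution of the problem in Theorem 2. ∎

Together with Proposition 1, this shows that the best accuracy attainable by polynomial methods in the worst case is $\Delta\min\{d,d^{3/4}\sqrt\varkappa\}$, up to a logarithmic factor.

## 5 Examples of Applications

### 5.1 Queries Outside the Feasible Set

The functions in Theorem 2 are smooth on the whole space. Suppose that their inexact values were available everywhere. Then the standard smoothing argument [2, 6] applies, as we now recall.

For a standard Gaussian vector $\xi$, the function $f_\tau(x)=\mathbb Ef(x+\tau\xi)$ is convex and satisfies $0\le f_\tau-f\le L\tau^2d/2$. The mean of $(\tilde f(x+\tau\xi)-\tilde f(x))\xi/\tau$ is within $\Delta/\tau$ of $\nabla f_\tau(x)$. Hence the projected stochastic gradient method approaches the accuracy $L\tau^2d/2+\Delta D/\tau$ at a polynomial rate. For $K\ge1$, it tolerates noise of order $\varepsilon/\sqrt{dK}$.

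Thus, for $1\le K\le\sqrt d$, the requirement of feasible queries costs a factor $d^{1/4}$ in the worst case, up to a logarithm.

### 5.2 Lipschitz Objectives

**Corollary 2.** *Let $d$ and $m$ be as in Theorem 2. There are a polytope of Euclidean diameter $2$ and a noise level $\Delta=O(\ln m/d)$ with the following property. Minimizing $1$-Lipschitz convex functions on this polytope to accuracy $1/16$, with probability $2/3$, requires $\Omega(m/d^3)$ feasible queries.*

*Proof.* Apply Theorem 2 with $\varepsilon=1/16$ and $K\ge\sqrt d$. ∎

So the level $\varepsilon^2/\sqrt d$ of [6] cannot be reached on arbitrary bodies. Without smoothness, the level $\varepsilon/d$ is optimal up to a logarithm even for constant accuracy.

### 5.3 Products of Simplices

Let each of the $n$ blocks be the standard simplex with $p\ge2$ vertices. Let each $\nabla_if$ be $L$-Lipschitz in its block with respect to the $\ell_1$-norm, so that $C_i=4L$. Put

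$$
N=1+\Big\lfloor\frac{16nL}{\varepsilon}\Big\rfloor,\qquad
\Lambda_0=\min\big\{np,\ \sqrt{npN},\ nN\big\}.
$$

**Theorem 4.** *There are absolute constants $a_0,a_1>0$ such that the following holds.*

1. *If $\Delta\le a_0\varepsilon/\Lambda_0$, a polynomial method finds an $\varepsilon$-solution with probability at least $2/3$.*
2. *If $1\le\Gamma\le a_0\Lambda_0$ and $\Delta\ge a_1\Gamma\varepsilon/\Lambda_0$, then the worst-case success probability of every method with $T$ calls is at most $3(T+1)e^{-\Gamma}$. This holds already for functions with range $O(\varepsilon\sqrt n)$.*

*Proof.* 1. If $\Lambda_0=np$, use Proposition 1. Otherwise, use Theorem 1 with (4) and $\gamma=\varepsilon/8$. The resulting error is at most $\varepsilon/2+4\Delta\Lambda_0$.

2. Put

$$
k=\lceil512\Gamma/n\rceil,\qquad s=kn,\qquad q=\lfloor p/(2k)\rfloor .
$$

If $k\ge2$, then $s\le1024\Gamma$. Hence, for small $a_0$, we have $k\le p/2$ and $sq\ge np/4$.

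In each simplex, select $kq$ disjoint pairs of coordinates and split them into $k$ groups of $q$ pairs. Let $y=y(x)\in\mathbb R^{sq}$ consist of the differences within the pairs, multiplied by $k$. Then $\|y\|_1\le s$ on $Q$.

Define a random vector $v\in\mathbb R^{sq}$ as follows. Independently in each of the $s$ groups, choose one coordinate uniformly and set it to $\pm1$ with equal probabilities. Set the other coordinates to zero. Every such $v$ equals $y(x)$ for some $x\in Q$.

*Case A: $nL<32k\varepsilon$.* Here $N\le513k$, so $\Gamma\le513a_0s$. For small $a_0$, this forces $k=1$. Take $f_v(x)=-2\varepsilon\langle v,y\rangle/n$, whose minimum is $-2\varepsilon$.

The quantity $\langle v,y\rangle$ is a sum of independent centered terms bounded by one, with total variance at most $n/q$. By Bernstein's inequality, with probability at least $1-2e^{-\Gamma}$,

$$
|f_v(x)|=O(\varepsilon)\Big(\sqrt{\frac{\Gamma}{np}}+\frac\Gamma n\Big)=O\Big(\frac{\varepsilon\Gamma}{\Lambda_0}\Big).
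$$

This is less than $\varepsilon$ for small $a_0$. So Lemma 3 applies with $\bar f=0$.

*Case B: $nL\ge32k\varepsilon$.* Put

$$
\tau=\max\Big\{\frac{16k\varepsilon}{nL},\frac{2048\Gamma}{sq}\Big\}\le\frac12,\qquad
\theta=\max\Big\{4\tau,\ 8\sqrt{\frac\tau q}\Big\},\qquad
\lambda=\frac{8\varepsilon}{\tau s}.
$$

Define $f_v(x)=\lambda h_v(y(x))$, where

$$
h_v(y)=\max_{\|w\|_\infty\le\theta}\Big\{\langle w,y\rangle-\tfrac14\|w\|_2^2-\max\big\{\tfrac14\|w\|_2^2+\tau\langle w,v\rangle,\ \langle w,v\rangle+\tfrac{\tau s}4\big\}\Big\}.
$$

The function $h_v$ is convex and has a $2$-Lipschitz gradient in the Euclidean norm. So the block constant of $f_v$ is at most $2\lambda k^2\le L$. The range of $f_v$ is at most $2\lambda\theta s=O(\varepsilon\sqrt n)$. Also $h_v(v)\le-\tau s/4$, so $\min_Qf_v\le-2\varepsilon$.

Let $\psi(t)=\max_{|w|\le\theta}(wt-w^2/2)$, so that $\psi'$ is the truncation to $[-\theta,\theta]$. Fix $x\in Q$, and put

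$$
\Phi_v=\sum_l\psi(y_l-\tau v_l)\ge0,\qquad w_l=\psi'(y_l-\tau v_l).
$$

Then $h_v(y)\le\Phi_v$, with equality if

$$
(1-\tau)\langle w,v\rangle+\frac{\tau s}{4}\le\frac14\|w\|_2^2 . \tag{13}
$$

We first show that (13) holds with high probability. Let $\nu$ be the number of coordinates with $|y_l|>\theta/2$. Then

$$
\|w\|_2^2\ge\frac{\nu\theta^2}{16}\ge\frac{4\nu\tau}{q}.
$$

If coordinate $l$ is chosen in its group, its mean contribution to $\langle w,v\rangle$ is $\frac12(\psi'(y_l-\tau)-\psi'(y_l+\tau))$. This is always nonpositive, and it equals $-\tau$ when $|y_l|\le\theta/2$. Therefore

$$
\mathbb E\langle w,v\rangle\le-\tau s+\frac{\nu\tau}{q}.
$$

The $s$ contributions are independent and bounded by $\theta$. By Hoeffding's inequality, their sum exceeds its mean by more than $\tau s/4$ with probability at most

$$
\exp\Big(-\frac{s\tau^2}{32\theta^2}\Big)=\exp\Big(-\min\Big\{\frac{s}{512},\frac{sq\tau}{2048}\Big\}\Big)\le e^{-\Gamma}.
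$$

Outside this event, $(1-\tau)\langle w,v\rangle\le-3\tau s/8+\nu\tau/q$. So (13) holds and $f_v(x)=\lambda\Phi_v\ge0$.

It remains to bound the fluctuation of $\Phi_v$. Up to a constant, $\Phi_v$ is a sum of $s$ independent terms of the form

$$
\psi(y_l\mp\tau)-\psi(y_l)-\psi(\tau).
$$

Since $\psi'$ is $1$-Lipschitz and bounded by $\theta$, each term is at most $\tau\min\{|y_l|,2\theta\}$ in absolute value. Using $\|y\|_1\le s$, we bound the total variance by

$$
\frac{\tau^2}{q}\sum_l\min\{y_l^2,4\theta^2\}\le\tau^2s\min\Big\{4\theta^2,\frac{2\theta}q\Big\}\le\frac{256\,\tau^3s}{q}.
$$

By Bernstein's inequality and $\Gamma\le s$, with probability at least $1-2e^{-\Gamma}$,

$$
\lambda|\Phi_v-\mathbb E\Phi_v|=O(\varepsilon)\Big(\sqrt{\frac{\tau\Gamma}{sq}}+\frac{\tau\Gamma}{s}\Big).
$$

We have $\tau=O(k/N+\Gamma/(np))$ and $k=O(\Gamma)$. So the right-hand side is

$$
O(\varepsilon\Gamma)\Big(\frac1{\sqrt{npN}}+\frac1{nN}+\frac1{np}\Big)=O\Big(\frac{\varepsilon\Gamma}{\Lambda_0}\Big).
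$$

Lemma 3 with $\bar f(x)=\lambda\mathbb E\Phi_v$ finishes the proof. ∎

**Remark 3.** For $\varepsilon\le nL$, the maximal admissible noise on a product of simplices is, up to a logarithmic factor,

$$
\max\Big\{\frac{\varepsilon}{np},\ \frac{\varepsilon^{3/2}}{n\sqrt{pL}},\ \frac{\varepsilon^2}{n^2L}\Big\}.
$$

For comparison, the sufficient level stated in [1] for the accelerated method is $O(\varepsilon^2/(n^3pL))$ in the worst case. For one simplex, our threshold reduces to $\max\{\varepsilon/p,\varepsilon^2/L\}$. In this setting, step 1 of Algorithm 1 is an explicit convex problem: it maximizes the sum of the logarithms of the $np$ coordinates over the polytope $S_k$.

## Conclusion

We have found, up to a logarithmic factor, the largest adversarial noise under which smooth convex functions can be minimized over arbitrary convex sets by polynomially many feasible queries. For bounded $K\ge1$, and for well-conditioned strongly convex functions, the worst-case amplification of the error is $d^{3/4}$. The same method, together with simulated annealing, attains the threshold on products of simplices.

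Three questions remain open: the smallest number of calls at the maximal noise level, the noise level attainable in polynomial time on a general set, and a formula for the threshold of an individual convex body.
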